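\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{pro}[teo]{Problem}
\newtheorem{defi}[teo]{Definition}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{rem}[teo]{Remark}
\renewcommand{\H}{\mathcal H}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{The Cost of a Dual Lipschitz Operator in Stationary Primal-Dual Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

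\begin{document}

\begin{abstract}
The forward primal-dual half-forward algorithm (FPDHF) of Rold\'an handles a monotone Lipschitz operator in the primal inclusion. It stores one primal and one dual vector, and it applies the linear operator and its adjoint once per iteration. We show that this cost cannot be kept when a second Lipschitz operator acts on the dual variable, as happens with parallel sums. The lower bound covers all stationary schemes, that is, schemes built from operator evaluations and fixed linear combinations, whose stored vectors are required to stay bounded. More generally, for inclusions coupled along a graph, we determine exactly which numbers of stored vectors, Lipschitz evaluations, and linear evaluations admit a convergent stationary scheme. If each linear operator is applied once, the least number of stored vectors is the number of blocks plus a vertex cover number. Finally, for two $\eps$-strongly monotone blocks with normalized data and one resolvent per block, the best linear rate at the cost of FPDHF is $1-\Theta(\eps^{5/4})$. One more stored vector or one more linear evaluation gives the rate $1-\Omega(\eps)$.

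\bigskip
\noindent\textbf{Keywords.} \emph{Operator splitting, primal-dual algorithms, parallel sums, minimal lifting, lower bounds}

\bigskip
\noindent 2020 \emph{Mathematics Subject Classification.} 47H05, 65K15, 90C60.
\end{abstract}

\maketitle

\section{Introduction}

Many primal-dual splitting methods address special cases of the system
\begin{equation}\label{eq:pd}
0\in(A+C+D)x+L^*u,\qquad 0\in(B^{-1}+C'+D')u-Lx.
\end{equation}
Here $A$ and $B$ are maximally monotone, $C$ and $C'$ are monotone and Lipschitz, $D$ and $D'$ are cocoercive, and $L$ is linear and bounded. The terms $C'$ and $D'$ appear when $B$ is replaced by a parallel sum. We compare methods by the vectors that they keep between iterations and by the evaluations that they make.

When $C=C'=0$, the Condat--V\~u algorithm \cite{Condat,Vu} keeps only $(x,u)$ and applies $L$ and $L^*$ once each. When $C'=D'=0$, Rold\'an \cite{Roldan} retains this cost by combining Condat--V\~u with the forward-backward-half-forward method \cite{BD}. The resulting algorithm, FPDHF, evaluates $C$ twice. When both $C$ and $C'$ are present, one can use Tseng's method \cite{Tseng} as in \cite{CP,Comb}, which applies $L$ and $L^*$ twice each. One can also use reflected forward steps \cite{MT20,MBG21}, which store additional vectors. V\~u's algorithm accepts a dual cocoercive operator at no extra cost, so it is natural to ask whether FPDHF, or any method of the same cost, can accept a dual Lipschitz operator.

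The known lower bounds on memory do not answer this question. Ryu \cite{Ryu} introduced the notion of lifting, and minimal lifting numbers were obtained in \cite{MT23,MBG22,ABT}. Recent constructions include \cite{ACGN,DPTT,XZ}. The bounds in \cite{MT23,MBG22,ABT} follow from the requirement that fixed points encode solutions. V\~u's iteration meets this requirement even when its forward operators are merely Lipschitz, so any obstruction for \eqref{eq:pd} must come from convergence. Moreover, evaluations of the linear operators are not counted in \cite{ABT} (see Remark~3.11 there). The closest arguments to ours are those of \cite{Ryu,RV}, where planar linear examples refute convergence within an explicit family of methods. We borrow the idea of using such examples.

We consider all stationary schemes (Definition~\ref{def:scheme}). Their coefficients are fixed, and convergence includes boundedness of the stored vectors. We prove the following.
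\begin{enumerate}
\item No stationary scheme that stores one primal and one dual vector, and applies $L$ and $L^*$ once each, converges for every instance of \eqref{eq:pd}. This holds however many resolvents and forward steps it uses. One more stored vector, or one more linear evaluation, is enough (Corollary~\ref{cor:two}).
\item For systems coupled along a graph, we characterize all budgets of memory, Lipschitz evaluations, and linear evaluations that admit a convergent stationary scheme. The main condition is that a certain directed graph be acyclic (Theorem~\ref{teo:main}). For multivariate inclusions with parallel sums and one evaluation of each linear operator, the extra memory is a matching number (Section~\ref{sec:app}).
\item Suppose that $A$ and $B^{-1}$ are $\eps$-strongly monotone and that the other constants equal $1$. Among stationary schemes with the cost in (1) and one resolvent per block, the best linear rate is $1-\Theta(\eps^{5/4})$ (Theorem~\ref{teo:rate}).
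\end{enumerate}

Section~\ref{sec:pro} contains the problem, the model of computation, and two algorithms. Section~\ref{sec:pre} collects facts on affine instances. The characterization is proved in Section~\ref{sec:conv} and the optimal rate in Section~\ref{sec:rate}. Section~\ref{sec:app} treats multivariate inclusions.

\section{Problem Statement and Proposed Algorithms}\label{sec:pro}

Fix a simple graph $G$ with vertex set $V=\{1,\dots,N\}$, write $i\sim j$ for adjacency, and fix $W\subset V$. The set $W$ marks the blocks that carry a Lipschitz operator.

\begin{pro}\label{pro:main}
For each $i\in V$, let $\H_i$ be a real Hilbert space. On $\H_i$, let $A_i$ be maximally monotone, let $D_i$ be $1$-cocoercive, and let $C_i$ be monotone and $1$-Lipschitz, with $C_i=0$ if $i\notin W$. For $i\sim j$, let $K_{ij}\colon\H_j\to\H_i$ be linear, with $\|K_{ij}\|\le1$ and $K_{ji}=-K_{ij}^*$. Set $K_{ij}=0$ otherwise. The problem is to find $x=(x_i)_{i\in V}$ such that
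\begin{equation}
(\forall i\in V)\quad 0\in A_ix_i+C_ix_i+D_ix_i+\sum_{j\sim i}K_{ij}x_j,
\end{equation}
assuming that a solution exists.
\end{pro}

Dividing the inclusion by a large constant produces the unit bounds. System \eqref{eq:pd} is the case of a single edge, with $A_2=B^{-1}$, $K_{12}=L^*$, $K_{21}=-L$, and $W=\{1,2\}$. FPDHF corresponds to $W=\{1\}$.

\begin{defi}\label{def:scheme}
A \emph{program} is a finite list of instructions. Each instruction either forms a real linear combination of available vectors of one space $\H_i$, or applies one of $J_{\gamma A_i}$ (with $\gamma>0$), $C_i$, $D_i$, $K_{ij}$ to an available vector. The list and its coefficients are the same for all instances. A \emph{stationary scheme} is a pair of programs
\[
\mathsf T\colon\bigoplus_i\H_i^{m_i}\to\bigoplus_i\H_i^{m_i},\qquad
\mathsf S\colon\bigoplus_i\H_i^{m_i}\to\bigoplus_i\H_i .
\]
It generates states $\xi_{n+1}=\mathsf T\xi_n$ and outputs $\mathsf S\xi_n$.
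\begin{enumerate}
\item The scheme is \emph{convergent} if, for every instance and every $\xi_0$, the states are bounded and the outputs converge weakly to a solution.
\item Let $\eps\in\,]0,1]$ and $\varrho\in\,]0,1[$. The scheme has \emph{$\eps$-rate} $\varrho$ if, for every instance in which all $A_i$ are $\eps$-strongly monotone and every $\xi_0$, there is $\xi_\infty$ such that $\|\xi_n-\xi_\infty\|=O(\varrho^n)$ and $\mathsf S\xi_\infty$ is the solution.
\item A \emph{budget} consists of positive integers $(m_i)_{i\in V}$, $(p_i)_{i\in W}$, and $(k_{ij})_{i\sim j}$. A scheme \emph{meets} it if it stores $m_i$ vectors of $\H_i$, and $\mathsf T$ evaluates $C_i$ at most $p_i$ times and $K_{ij}$ at most $k_{ij}$ times. The budget is \emph{achievable} if a convergent scheme meets it.
\end{enumerate}
\end{defi}

A budget does not limit the resolvents, the evaluations of $D_i$, or the cost of $\mathsf S$. The first algorithm will realize every achievable budget.

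\begin{algo}\label{algo:1}
Let $F\subset W$, and number the vertices so that those of $F$ come first. Let $0<\tau\le1/(16N)$. The state consists of $(x_{i,n})_{i\in V}$ and $(s_{i,n})_{i\in W\setminus F}$, and we set $s_{i,n}=0$ for $i\notin W$. For every $n\in\mathbb N$, run the following loops, each in increasing order of $i$:
\[
\left\lfloor
\begin{array}{l}
\text{for } i\in F\\
\quad z_{i,n+1}=J_{\tau A_i}\Big(x_{i,n}-\tau\big(C_ix_{i,n}+D_ix_{i,n}+\sum_{j<i}K_{ij}z_{j,n+1}+\sum_{j>i}K_{ij}x_{j,n}\big)\Big)\\[1mm]
\text{for } i\in F\\
\quad x_{i,n+1}=z_{i,n+1}-\tau\big(C_iz_{i,n+1}-C_ix_{i,n}+\sum_{j\in F,\,j>i}K_{ij}(z_{j,n+1}-x_{j,n})\big)\\[1mm]
\text{for } i\notin F\\
\quad w_{i,n}=\sum_{j<i}K_{ij}(z_{j,n+1}+x_{j,n+1}-x_{j,n})+\sum_{j>i}K_{ij}x_{j,n}\\
\quad x_{i,n+1}=z_{i,n+1}=J_{\tau A_i}\big(x_{i,n}-\tau(2C_ix_{i,n}-s_{i,n}+D_ix_{i,n}+w_{i,n})\big)\\
\quad s_{i,n+1}=C_ix_{i,n}.
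\end{array}\right.
\]
\end{algo}

The operator $C_i$ is evaluated twice if $i\in F$ and once otherwise. The operator $K_{ij}$ is evaluated twice if $i<j$ and $i,j\in F$, and once otherwise. The ingredients are known. Inside $F$ we use a triangular Tseng step in the spirit of \cite{BD,LP}, outside $F$ we use reflected steps \cite{MT20,MBG21}, and the two parts are joined by the extrapolation of \cite{Roldan}. For one edge, $F=W=\{1\}$, and $D_2=0$, the algorithm is FPDHF with equal step-sizes.

The second algorithm is for one edge and $W=\{1,2\}$. It has the same memory and linear evaluations as FPDHF, and it is intended for strongly monotone problems.

\begin{algo}\label{algo:2}
Write $K_{12}=L^*$ and $K_{21}=-L$, let $\sigma>0$, and iterate
\[
\left\lfloor
\begin{array}{l}
z_{n+1}=J_{A_1/2}\big(x_n-\tfrac12(L^*u_n+C_1x_n+D_1x_n)\big)\\
x_{n+1}=x_n+\sigma\big(2(z_{n+1}-x_n)-(C_1z_{n+1}-C_1x_n)\big)\\
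v_{n+1}=J_{\sigma A_2}\big(u_n+\sigma(L(z_{n+1}+x_{n+1}-x_n)-C_2u_n-D_2u_n)\big)\\
u_{n+1}=v_{n+1}-\sigma(C_2v_{n+1}-C_2u_n).
\end{array}\right.
\]
\end{algo}

\section{Preliminaries and Notation}\label{sec:pre}

We write $J_A=(\id+A)^{-1}$ and refer to \cite{BC} for monotone operator theory. If $D$ is $1$-cocoercive, then
\begin{equation}\label{eq:coco}
-\scal{Dx-Dy}{z-y}\le-\|Dx-Dy\|^2+\|Dx-Dy\|\,\|z-x\|\le\tfrac14\|z-x\|^2 .
\end{equation}

We regard $\C^d$ as a real Hilbert space with scalar product $\Re(y^*x)$. An instance is \emph{affine} if each $\H_i$ is such a space, $D_i=0$, the operators $C_i$ and $K_{ij}$ are complex-linear, and $A_i$ is a complex-linear map minus a constant $f_i$. The problem is then a linear system $Mx=f$, and a scheme takes the form
\[
\mathsf T\xi=T\xi+Rf,\qquad \mathsf S\xi=S_1\xi+S_0f .
\]
The entries of $T,R,S_1,S_0$ are real polynomials in the entries of $C_i$, $K_{ij}$, and the linear parts of the resolvents. A group of blocks that is not coupled to the others evolves independently, and the next lemma applies to it separately.

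\begin{lem}\label{lem:aff}
Fix the linear parts of an affine instance. Suppose that, whenever $Mx=f$ is solvable, the states are bounded and the outputs converge to a solution, for every $\xi_0$. Then the following hold.
\begin{enumerate}
\item The spectral radius of $T$ is at most $1$.
\item If $M$ and $I-T$ are invertible, then
\[
\det(I-T)\adj M=\det M\,\big(S_1\adj(I-T)R+\det(I-T)S_0\big).
\]
\item If $M$ is invertible and $T=I$, then $S_0=M^{-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), take $f=0$. For (2), start at the fixed point $(I-T)^{-1}Rf$. The output is constant, so it equals $M^{-1}f$. For (3), boundedness gives $R=0$, and we start at $\xi_0=0$.
\end{proof}

\begin{lem}\label{lem:loop}
Let $r\ge2$. Suppose that $\xi^+=T\xi$ is defined on $\C^r$ by
\begin{equation}\label{eq:loop}
\xi_i^+=(1-d_i)\xi_i+b_iw_i,\qquad y_i=g_i\xi_i+\psi_iw_i,\qquad w_{i+1}=a_iy_i ,
\end{equation}
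with indices modulo $r$ and $\psi_i=0$ for some $i$. Put $N_i=g_ib_i+\psi_id_i$. Then
\[
\det((1+\mu)I-T)=\prod_i(\mu+d_i)-\prod_ia_i(N_i+\mu\psi_i).
\]
\end{lem}

\begin{proof}
Set $\xi^+=(1+\mu)\xi$ and consider \eqref{eq:loop} as a linear system in $(\xi,y)$. Its $(y,y)$ block has determinant $1-\prod_ia_i\psi_i=1$. Hence, eliminating $y$ shows that its determinant is the left-hand side. For generic $\mu$, eliminating $\xi$ gives $y_i=G_iw_i$ with $G_i=(N_i+\mu\psi_i)/(\mu+d_i)$. The determinant therefore also equals $\prod_i(\mu+d_i)\,(1-\prod_ia_iG_i)$.
\end{proof}

\section{Convergence Theory}\label{sec:conv}

\subsection{Convergence of Algorithm~\ref{algo:1}}

\begin{prop}\label{prop:up}
Algorithm~\ref{algo:1}, with output $x_n$, is convergent. For every $\eps\in\,]0,1]$, it has $\eps$-rate $1-\tau\eps/4$.
\end{prop}

\begin{proof}
Let $\bm A,\bm C,\bm D,\bm K$ be the block operators on $\bigoplus_i\H_i$, and suppose that $\bm A$ is $\eps$-strongly monotone for some $\eps\in[0,1]$. Write $\bm K=\bm\Lambda-\bm\Lambda^*$ with $\bm\Lambda$ strictly lower triangular, so that $\|\bm\Lambda\|\le N-1$. Let $\bm P$ be the projection onto the blocks outside $F$, and set
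\begin{gather*}
\bm H=\id+\tau(\bm P\bm\Lambda+\bm\Lambda^*\bm P),\qquad g_n=\bm P(\bm Cx_n-s_n),\\
e_n=z_{n+1}-x_n,\qquad q_n=z_{n+1}-x_{n+1}.
\end{gather*}
Then $\bm H$ is self-adjoint and $\|\bm H-\id\|\le1/8$. We write $\|y\|_{\bm H}^2=\scal{\bm Hy}{y}$. Moreover, $\bm Pq_n=0$, $\|q_n\|\le\|e_n\|/16$, and $\|g_{n+1}\|\le\|e_n\|$.

Add $C_iz_{i,n+1}+(\bm Kz_{n+1})_i$ to the inclusion that defines the $i$th resolvent. Both for $i\in F$ and for $i\notin F$, the result is the $i$th component of
\begin{equation}\label{eq:incl}
\tau^{-1}\bm H(x_n-x_{n+1})+g_{n+1}-g_n-\bm Dx_n\in(\bm A+\bm C+\bm K)z_{n+1}.
\end{equation}
Let $x$ be a solution. By monotonicity and \eqref{eq:coco},
\[
2\tau\eps\|z_{n+1}-x\|^2\le2\scal{\bm H(x_n-x_{n+1})}{z_{n+1}-x}+2\tau\scal{g_{n+1}-g_n}{z_{n+1}-x}+\tfrac\tau2\|e_n\|^2 .
\]
The first term on the right equals
\[
\|x_n-x\|_{\bm H}^2-\|x_{n+1}-x\|_{\bm H}^2-\|e_n\|_{\bm H}^2+\|q_n\|_{\bm H}^2 .
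\]
Since $\bm Pq_n=0$, the second is at most
\[
2\tau\scal{g_{n+1}}{x_{n+1}-x}-2\tau\scal{g_n}{x_n-x}+\tau\|g_n\|^2+\tau\|e_n\|^2 .
\]
Define $\Gamma_n=\|x_n-x\|_{\bm H}^2-2\tau\scal{g_n}{x_n-x}+2\tau\|g_n\|^2$. Since $\frac78-\frac98\cdot\frac1{256}-\frac72\tau>\frac12$, we obtain
\begin{equation}\label{eq:dec}
\Gamma_{n+1}\le\Gamma_n-2\tau\eps\|z_{n+1}-x\|^2-\tau\|g_n\|^2-\tfrac12\|e_n\|^2 .
\end{equation}
Young's inequality also gives
\[
\tfrac12\|x_n-x\|^2+\tau\|g_n\|^2\le\Gamma_n\le2\|x_n-x\|^2+3\tau\|g_n\|^2 .
\]

It follows that the states are bounded, that $e_n\to0$ and $g_n\to0$, and that $\|x_n-x\|_{\bm H}$ converges for every solution $x$. By \eqref{eq:incl}, the maximally monotone operator $\bm A+\bm C+\bm D+\bm K$ takes values at $z_{n+1}$ that tend strongly to zero. Hence every weak cluster point of $(x_n)$ is a solution \cite[Proposition~20.38]{BC}. Opial's lemma \cite[Lemma~2.47]{BC}, in the metric $\bm H$, gives weak convergence.

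Finally, $2\tau\eps\|z_{n+1}-x\|^2+\frac12\|e_n\|^2\ge\tau\eps\|x_n-x\|^2$. Thus \eqref{eq:dec} yields $\Gamma_{n+1}\le(1-\tau\eps/2)\Gamma_n$, which gives the rate.
\end{proof}

\subsection{The obstruction}

Fix a budget and put $F=\{i\in W\mid m_i=1\}$. Let $\vec G$ be the directed graph on $F$ that has an arc $j\to i$ whenever $i\sim j$ and $k_{ij}=1$. Two opposite arcs count as a directed cycle. Throughout this subsection, we suppose that a convergent scheme meets the budget.

Let $1,\dots,r$ denote either one vertex of $F$, with $r=1$, or the consecutive vertices of a directed cycle of $\vec G$. Set all operators on the other vertices and edges to zero. Let $\mathcal M$ be the space of complex $r\times r$ matrices supported on the positions $(i,i)$ and $(i,i\pm1)$, with indices modulo $r$. Call $M\in\mathcal M$ \emph{admissible} if its entries have modulus less than $1$ and $M+M^*$ is a nonnegative diagonal matrix. Such an $M$ defines affine instances with
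\[
\H_i=\C,\qquad A_i\equiv\{-f_i\},\qquad C_i=M_{ii},\qquad K_{ij}=M_{ij}.
\]
The linear part of each resolvent is the identity. Hence $T,R,S_1,S_0$ are real polynomials in $M$, and we extend them to all of $\mathcal M$. Write
\[
\det((1+\mu)I-T(M))=\chi_0(M)+\mu\chi_1(M)+O(\mu^2),
\]
and let $\Delta(M)$ be the $(1,1)$ cofactor of $M$, with $\Delta=1$ if $r=1$.

The skew-Hermitian matrices form a real subspace $\mathcal M_0$ with $\mathcal M=\mathcal M_0\oplus\ii\mathcal M_0$. Therefore, a polynomial that vanishes on a nonempty open subset of $\mathcal M_0$ is zero.

\begin{lem}\label{lem:fac}
\begin{enumerate}
\item There is a real polynomial $U$ on $\mathcal M$ such that $\chi_0=U\det M$.
\item For a single vertex $i\in F$ and $M=c$, we have $T=1-c\phi_i(c)$. Here $\phi_i$ is a real polynomial that is not even and satisfies $\phi_i(0)\ne0$. In particular, $p_i\ge2$.
\end{enumerate}
\end{lem}

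\begin{proof}
(1) We may assume that $\chi_0\not\equiv0$. The identity in Lemma~\ref{lem:aff}(2) then holds on a nonempty open subset of $\mathcal M_0$, and hence on $\mathcal M$. So $\det M$ divides $\chi_0\Delta$. Since $\Delta$ has smaller degree, it suffices to show that $\det M$ is irreducible.

Each variable has degree one in $\det M$, so it occurs in exactly one factor of any factorization. Two variables from the same row or column never occur in the same monomial, so they belong to the same factor. The variable $M_{ij}$ shares a row with $M_{ii}$ and a column with $M_{jj}$. Thus all variables belong to one factor.

(2) The form of $T$ follows from (1). If $\phi_i\equiv0$, Lemma~\ref{lem:aff}(3) gives $S_0(c)=1/c$, which is not a polynomial. By Lemma~\ref{lem:aff}(1), we have $|1-c\phi_i(c)|\le1$, and so $\Re(c\phi_i(c))\ge0$, for $\Re c\ge0$ and $|c|<1$. This excludes a zero of $c\phi_i(c)$ of order two or more at the origin. Hence $\phi_i(0)\ne0$.

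If $\phi_i$ were even, then $|1-\ii t\phi_i(\ii t)|^2=1+t^2\phi_i(\ii t)^2>1$ for small real $t\ne0$. So $\phi_i$ is not even, and $\deg T\ge2$. Each evaluation of $C_i$ raises the degree by at most one, which gives $p_i\ge2$.
\end{proof}

At a singular skew-Hermitian matrix, $T$ has the eigenvalue $1$. Under skew-Hermitian perturbations, this eigenvalue must move tangentially to the unit circle. The next lemma turns this into an algebraic identity, which remains valid for matrices that are not monotone.

\begin{lem}\label{lem:sym}
Let $r\ge2$ and set $M^\sharp=-M^\top$. If $M\in\mathcal M$, $\det M=0$, and $\Delta(M)\ne0$, then
\begin{equation}\label{eq:sym}
U(M)\,\chi_1(M^\sharp)=(-1)^{r-1}U(M^\sharp)\,\chi_1(M).
\end{equation}
\end{lem}

\begin{proof}
First let $M$ be admissible and skew-Hermitian, and suppose that $\chi_1(M)\ne0$. Adding $\ii\eta$ to $M_{11}$, with $\eta$ real and small, preserves admissibility. It moves the simple root $\mu=0$ to
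\[
\mu(\eta)=-\ii\eta\,U(M)\Delta(M)/\chi_1(M)+O(\eta^2).
\]
Since $|1+\mu(\eta)|\le1$ for both signs of $\eta$, the number $U(M)\Delta(M)\overline{\chi_1(M)}$ is real. This is also true when $\chi_1(M)=0$. All the polynomials are real, $\overline M=M^\sharp$, and $\Delta(M^\sharp)=(-1)^{r-1}\Delta(M)$. Hence \eqref{eq:sym} holds for such $M$.

Now write $\det M=M_{11}\Delta+\Delta_0$, where $\Delta$ and $\Delta_0$ depend only on the remaining entries $M'$. Substituting $M_{11}=-\Delta_0/\Delta$ turns \eqref{eq:sym} into an equation between rational functions of $M'$. If $M'$ is skew-Hermitian, then $\Delta\in\ii^{r-1}\R$ and $\Delta_0\in\ii^r\R$, so the substituted value is imaginary. It is also small when $M'$ is near the corresponding entries of $(\ii/2)I$. The equation thus holds on an open set of skew-Hermitian $M'$, and therefore identically.
\end{proof}

\begin{prop}\label{prop:cycle}
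The graph $\vec G$ has no directed cycle.
\end{prop}

\begin{proof}
Suppose that $1\to2\to\dots\to r\to1$ is one. By appending unused instructions, we may assume that $\mathsf T$ evaluates each $K_{i+1,i}$ exactly once. Rotate the labels so that $K_{21}$ is evaluated first among these $r$ operators.

Consider the matrices $M$ with diagonal $(c,t,\dots,t)$, with $M_{i+1,i}=-a_i$, and with all other entries zero. Put $a=\prod_ia_i$, so that $\det M=ct^{r-1}-a$. Take $f=0$, and let $y_i$ and $w_{i+1}$ be the argument and the result of $K_{i+1,i}$. Then $\mathsf T$ has the form \eqref{eq:loop}, with $-a_i$ in place of $a_i$. The coefficients of block $i$ are polynomials in $M_{ii}$, and $d_i=M_{ii}\phi_i(M_{ii})$. Moreover, $\psi_1=0$, because $y_1$ is computed before $w_1$. Lemma~\ref{lem:loop} gives
\[
\det((1+\mu)I-T)=(\mu+c\phi_1(c))P(\mu)-aN_1(c)Q(\mu),\qquad P(\mu)=\prod_{i\ge2}(\mu+t\phi_i(t)),
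\]
where $Q$ is a polynomial in $\mu$ and $t$ only.

Fix a small $t\ne0$, so that $P(0)\ne0$. Since $\chi_0$ vanishes for $a=ct^{r-1}$, we have $t^{r-1}Q(0)N_1(c)=P(0)\phi_1(c)$. Thus $N_1$ is a constant multiple of $\phi_1$. Consequently,
\begin{equation}\label{eq:mod}
U(M)=t^{1-r}P(0)\phi_1(c),\qquad \chi_1(M)\equiv P(0)\pmod{\phi_1(c)} .
\end{equation}
Let $M(c,t)$ be the matrix with $a_1=c$ and $a_2=\dots=a_r=t$. It is singular, and $\Delta=t^{r-1}\ne0$. By \eqref{eq:sym} and \eqref{eq:mod}, $\phi_1(c)$ divides $U(M(c,t)^\sharp)$ as a polynomial in $c$. The remainder of this division depends polynomially on $t$, so the divisibility also holds for $t=0$.

If $M_{12}$ is the only nonzero off-diagonal entry of a matrix $M$, then $T(M)$ is triangular with diagonal entries $1-M_{ii}\phi_i(M_{ii})$. On such matrices, $U(M)=\prod_i\phi_i(M_{ii})$. The matrix $M(c,0)^\sharp$ has this form, with diagonal $(-c,0,\dots,0)$. Hence $\phi_1(c)$ divides $\phi_1(-c)\prod_{i\ge2}\phi_i(0)$. Comparing degrees and values at $0$ gives $\phi_1(-c)=\phi_1(c)$. This contradicts Lemma~\ref{lem:fac}(2).
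\end{proof}

We can now state the characterization.

\begin{teo}\label{teo:main}
Consider Problem~\ref{pro:main} and a budget. Let $F=\{i\in W\mid m_i=1\}$, and let $\vec G$ be the directed graph on $F$ with an arc $j\to i$ whenever $i\sim j$ and $k_{ij}=1$. The budget is achievable if and only if
\begin{enumerate}
\item $p_i\ge2$ for every $i\in F$, and
\item $\vec G$ has no directed cycle, including cycles of length two.
\end{enumerate}
In that case, it is achieved with one resolvent of each $A_i$ and one evaluation of each $D_i$ per iteration, by a scheme that has $\eps$-rate $1-\eps/(64N)$ for every $\eps\in\,]0,1]$.
\end{teo}

\begin{proof}
Necessity follows from Lemma~\ref{lem:fac}(2) and Proposition~\ref{prop:cycle}. Conversely, number $F$ so that every arc of $\vec G$ goes from a smaller to a larger index. If $i<j$ are adjacent vertices of $F$, there is no arc $j\to i$, and so $k_{ij}\ge2$. Algorithm~\ref{algo:1} therefore meets the budget, with any unused stored vectors set to zero. Apply Proposition~\ref{prop:up} with $\tau=1/(16N)$.
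\end{proof}

\begin{rem}\label{rem:main}
\begin{enumerate}
\item Necessity uses only planar affine instances with constant $A_i$ and $D_i=0$. The proof is unchanged if the bound $1$ on their entries is replaced by any positive number. Thus, small step-sizes do not remove the obstruction.
\item No convergent scheme has $m_i=0$. Take $A_i\equiv\{-f_i\}$, $D_i=d\,\id$ with $d\in\,]0,1]$, and all other operators zero. The output in block $i$ would be polynomial in $d$, whereas the solution is $f_i/d$.
\item Lack of cocoercivity is essential. Lipschitz gradients of convex functions are cocoercive \cite[Corollary~18.17]{BC}, and they can be absorbed into the $D_i$ after rescaling.
\end{enumerate}
\end{rem}

\begin{cor}\label{cor:two}
Consider \eqref{eq:pd} with both $C$ and $C'$ present. No convergent stationary scheme stores one primal and one dual vector and evaluates each of $L$ and $L^*$ at most once per iteration. Convergent schemes exist with one additional stored vector in either space, and with one additional evaluation of either $L$ or $L^*$.
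\end{cor}

\section{Optimal Linear Rate at the Cost of FPDHF}\label{sec:rate}

In this section, $G$ is a single edge and $W=\{1,2\}$. Call a stationary scheme \emph{lean} if $m_1=m_2=1$ and $\mathsf T$ uses at most one evaluation of $K_{12}$, one of $K_{21}$, and one resolvent of each $A_i$. Evaluations of $C_i$ and $D_i$ are unrestricted. By Corollary~\ref{cor:two}, a lean scheme is never convergent. It can nevertheless solve all $\eps$-strongly monotone instances if its coefficients depend on $\eps$.

\begin{prop}\label{prop:up2}
Let $\eps\in\,]0,1]$ and $\sigma=\eps^{1/4}/30$. Then Algorithm~\ref{algo:2} has $\eps$-rate $1-\eps^{5/4}/300$.
\end{prop}

\begin{proof}
After translating the variables and shifting the operators by constants, we may assume that the solution is $0$, that $0\in A_i0$, and that $C_i0=D_i0=0$. Write $x,u,z,v,x^+,u^+$ for $x_n,u_n,z_{n+1},v_{n+1},x_{n+1},u_{n+1}$. Put $e=z-x$ and $g=v-u$. Then
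\[
\|x^+-x\|\le3\sigma\|e\|,\qquad \scal{x^+-x}{e}\ge\sigma\|e\|^2,\qquad\|v-u^+\|\le\sigma\|g\|,
\]
and
\[
\frac{x-x^+}\sigma-L^*u-D_1x\in(A_1+C_1)z,\qquad
\frac{u-u^+}\sigma+L(x^++e)-D_2u\in(A_2+C_2)v .
\]
Pair these inclusions with $2\sigma z$ and $2\sigma v$, and use strong monotonicity, \eqref{eq:coco}, and the identities
\begin{align*}
2\scal{x-x^+}{z}&=\|x\|^2-\|x^+\|^2+\|x^+-x\|^2-2\scal{x^+-x}{e},\\
2\scal{u-u^+}{v}&=\|u\|^2-\|u^+\|^2-\|g\|^2+\|v-u^+\|^2,\\
\scal{L(x^++e)}{v}-\scal{Lz}{u}&=\scal{Lx^+}{u^++\sigma C_2u^+}-\scal{Lx}{u+\sigma C_2u}+\scal{Le}{g}\\
&\quad+\sigma\scal{Lx^+}{C_2v-C_2u^+}-\sigma\scal{L(x^+-x)}{C_2u}.
\end{align*}
The last identity uses $v=u^++\sigma(C_2v-C_2u)$. With
\[
\Gamma(x,u)=\|x\|^2+\|u\|^2-2\sigma\scal{Lx}{u+\sigma C_2u},
\]
we obtain
\begin{align*}
\Gamma(x^+,u^+)\le\Gamma(x,u)&-2\sigma\eps(\|z\|^2+\|v\|^2)-(\tfrac32\sigma-9\sigma^2)\|e\|^2-(1-\tfrac\sigma2-\sigma^2)\|g\|^2\\
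&+2\sigma\|e\|\|g\|+2\sigma^3\|x^+\|\|g\|+6\sigma^3\|e\|\|u\| .
\end{align*}
Young's inequality and $\eps\le1$ give
\begin{align*}
2\sigma\|e\|\|g\|&\le4\sigma^2\|e\|^2+\tfrac14\|g\|^2,\\
2\sigma^3\|x^+\|\|g\|&\le8\sigma^6\|x\|^2+72\sigma^8\|e\|^2+\tfrac14\|g\|^2,\\
6\sigma^3\|e\|\|u\|&\le\tfrac\sigma2\|e\|^2+18\sigma^5\|u\|^2,\\
-2\sigma\eps(\|z\|^2+\|v\|^2)&\le-\tfrac{\sigma\eps}4(\|x\|^2+\|u\|^2)+\tfrac\sigma2(\|e\|^2+\|g\|^2).
\end{align*}
Since $\sigma\le1/30$, the total coefficients of $\|e\|^2$ and $\|g\|^2$ are negative. Hence
\[
\Gamma(x^+,u^+)\le\Gamma(x,u)-(\tfrac{\sigma\eps}4-18\sigma^5)(\|x\|^2+\|u\|^2).
\]
Now $\Gamma$ lies between $0.9$ and $1.1$ times $\|x\|^2+\|u\|^2$, and $\sigma^4=\eps/30^4$. Therefore $\Gamma(x^+,u^+)\le(1-\sigma\eps/5)\Gamma(x,u)$, and the rate $1-\sigma\eps/10$ follows.
\end{proof}

\begin{prop}\label{prop:low}
If a lean scheme has $\eps$-rate $\varrho$, then $1-\varrho\le115\,\eps^{5/4}$.
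\end{prop}

\begin{proof}
Put $\Phi=(1-\varrho)/\eps$ and suppose that $\Phi>115\eps^{1/4}$. We will construct an instance whose iteration matrix has an eigenvalue $1+\ii\omega$ with $\omega\in\R\setminus\{0\}$. This contradicts Lemma~\ref{lem:aff}(1).

By appending unused instructions, we may assume that $\mathsf T$ makes each of the four restricted evaluations exactly once. By symmetry, we may assume that $K_{12}$ precedes $K_{21}$. Let $\tau_k$ be the resolvent parameter in block $k$. Let $y_k$ be the vector of block $k$ to which a coupling operator is applied, and let $w_k$ be the vector that block $k$ receives from the other coupling operator.

\emph{Step 1: scalar instances.} Take $\H_k=\C$, $C_k=\ii$, and $A_kx=(M_k-\ii)x-f_k$ with $\Re M_k\ge\eps$. Take $K_{12}=-K_{21}=\ell\in[-1,1]$. Set $\lambda_k=\tau_k/(1-\ii\tau_k)$, so that
\begin{equation}\label{eq:lam}
\Re\lambda_k>0,\qquad|\lambda_k|<1,\qquad\Im\lambda_k=|\lambda_k|^2 .
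\end{equation}
For $f=0$, the resolvent is multiplication by $J_k=(\lambda_k/\tau_k)/(1+\lambda_kM_k)$, and $\mathsf T$ has the form \eqref{eq:loop} with $\psi_2=0$. Because each block uses one resolvent, the matrix
$\left(\begin{smallmatrix}d_k&-b_k\\g_k&\psi_k\end{smallmatrix}\right)$
is a constant matrix plus $J_k$ times a matrix of rank at most one. Hence $d_k$, $\psi_k$, and the determinant $N_k$ are affine functions of $J_k$.

The matrices $T,R,S_1,S_0$ are rational in $(M_1,M_2,\ell)$. Their denominators are products of factors $1+\gamma(M_k-\ii)$ with $\gamma>0$. Apply Lemma~\ref{lem:aff} to one block, with $\ell=0$, and extend its identities to all complex values. Part (3) shows that $d_k\not\equiv0$, and part (2) shows that $d_k$ vanishes at $M_k=0$. Thus
\begin{equation}\label{eq:d}
d_k=\frac{\phi_kM_k}{1+\lambda_kM_k}\quad\text{for some }\phi_k\in\C\setminus\{0\}.
\end{equation}
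For the coupled system, Lemma~\ref{lem:loop} gives $\det(I-T)=d_1d_2+\ell^2N_1N_2$. By Lemma~\ref{lem:aff}(2), this vanishes when $\ell^2=-M_1M_2$. So $N_1N_2=d_1d_2/(M_1M_2)$, and separating the variables gives a constant $s\ne0$ such that
\begin{equation}\label{eq:N}
N_1=\frac{s^{-1}\phi_1}{1+\lambda_1M_1},\qquad N_2=\frac{s\phi_2}{1+\lambda_2M_2}.
\end{equation}
If we take $C_2=-\ii$ instead, then $\phi_2$ and $\lambda_2$ are conjugated. The constant $s$ is unchanged, since block $1$ determines it.

Define $h_k(\mu)=\mu/(\phi_k+\lambda_k\mu)$. Then
\begin{equation}\label{eq:h}
\mu+d_k=\frac{(\phi_k+\lambda_k\mu)(M_k+h_k)}{1+\lambda_kM_k}.
\end{equation}
When $\xi_1^+=(1+\mu)\xi_1$, we have $y_1=G_1w_1$ with $G_1=(N_1+\mu\psi_1)/(\mu+d_1)$. Since $\psi_1$ is affine in $J_1$, there are constants $\theta,\theta'\in\C$ such that
\begin{equation}\label{eq:Y}
Y:=sG_1=\frac{\phi_1}{\phi_1+\lambda_1\mu}\cdot\frac{1+\mu(\theta+\theta'M_1)}{M_1+h_1}.
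\end{equation}

\emph{Step 2: consequences of the rate.} For $\ell=0$ and $\Re M_k\ge\eps$, we have $d_k\ne0$, so the rate gives $|1-d_k|\le\varrho$. Taking $M_k=\eps$ and $M_k\to\infty$ in \eqref{eq:d} yields
\begin{equation}\label{eq:Phi}
\Phi\le|\phi_k|\le2|\lambda_k|\le2 .
\end{equation}
In particular, $\eps<1/36$. Also, $\Phi\ge24\sqrt\eps$.

Let $\mu=\ii\omega$ with $\omega$ real and $0<|\omega|\le3|\phi_k|\sqrt\eps$. Then $|\lambda_k\mu|\le|\phi_k|/2$, and
\[
|h_k-\ii\omega/\phi_k|\le2\omega^2/|\phi_k|^2 .
\]
Since $|1+\mu|>1$, expression \eqref{eq:h} cannot vanish for $\Re M_k\ge\eps$. Hence
\begin{equation}\label{eq:hpos}
\Re h_k>-\eps .
\end{equation}
The choices $\omega=\pm|\phi_k|\sqrt\eps$ now give
\begin{equation}\label{eq:phase}
|\Im(1/\phi_k)|\le3\sqrt\eps/|\phi_k| .
\end{equation}
Consequently, with $\omega_0=\Phi\sqrt\eps$,
\begin{equation}\label{eq:hest}
|h_k(\ii\omega)-\ii\omega\Re(1/\phi_k)|\le18\eps+9\eps=27\eps\qquad(|\omega|\le3\omega_0).
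\end{equation}

\emph{Step 3: choice of block $1$.} Take $M_1=\eps-\ii\omega\Re(1/\phi_1)$. By \eqref{eq:hest}, $|M_1+h_1|\le28\eps$ for $|\omega|\le3\omega_0$. The function $\Pi(\omega)=1+\ii\omega(\theta+\theta'M_1)$ is a polynomial in $\omega$ of degree at most two. Therefore
\[
3\Pi(\omega_0)-3\Pi(2\omega_0)+\Pi(3\omega_0)=\Pi(0)=1 .
\]
Fix $\omega\in\{\omega_0,2\omega_0,3\omega_0\}$ with $|\Pi(\omega)|\ge1/7$, and set $\mu=\ii\omega$. The first factor in \eqref{eq:Y} has modulus at least $2/3$, so
\begin{equation}\label{eq:Ylow}
|Y|\ge\frac1{294\,\eps}.
\end{equation}

\emph{Step 4: a two-dimensional second block.} Take $\H_2=\C^2$, $C_2=\diag(\ii,-\ii)$, and a matrix $A_2$ to be chosen. Write $\tau=\tau_2$ and $J=(I+\tau A_2)^{-1}$, and set
\[
\lambda=\diag(\lambda_2,\overline{\lambda_2}),\qquad\phi=\diag(\phi_2,\overline{\phi_2}),\qquad h=\mu(\phi+\mu\lambda)^{-1},\qquad\alpha=\lambda h .
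\]
Note that $\lambda^{-1}=\tau^{-1}I-C_2$. Also $h=\diag(h_2(\ii\omega),\overline{h_2(-\ii\omega)})$. By \eqref{eq:hpos} and \eqref{eq:hest}, both entries of $h$ have real part in $]-\eps,27\eps]$. We compute the matrix $G_2$ for which $y_2=G_2w_2$ when $\xi_2^+=(1+\mu)\xi_2$.

Suppose first that the resolvent of $A_2$ is evaluated after $K_{12}$. Then
\[
y_2=g\xi_2,\qquad\xi_2^+=(I-\pi)\xi_2+bw_2+\rho J(\sigma\xi_2+\nu w_2),
\]
where $g,\pi,b,\rho,\sigma,\nu$ are real polynomials in $C_2$. Each is therefore of the form $\diag(c,\overline c)$. For scalar instances, $d_2=\pi-\rho\sigma J$ and $N_2=g(b+\rho\nu J)$. Comparing with \eqref{eq:d} and \eqref{eq:N}, for $C_2=\ii$ and for $C_2=-\ii$, gives
\[
\pi=\phi\lambda^{-1},\qquad\rho\sigma=\tau\pi\lambda^{-1},\qquad gb=0,\qquad g\rho\nu=s\tau\pi .
\]
Thus $g,\rho,\nu$ are invertible, $b=0$, and $\sigma=s^{-1}g\nu\lambda^{-1}$. The equation $\xi_2^+=(1+\mu)\xi_2$ becomes
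\[
(\mu I+\pi)y_2=\tau\pi\,\nu^{-1}J\nu\,(\lambda^{-1}y_2+sw_2).
\]
Put $z=\pi^{-1}(\mu I+\pi)y_2$, so that $y_2=(I-\alpha)z$. With $\widetilde M=\nu^{-1}A_2\nu+C_2$, the equation reads $(\widetilde M+h)z=sw_2$. Hence $G_2=s(I-\alpha)(\widetilde M+h)^{-1}$.

Suppose instead that the resolvent is evaluated before $K_{12}$. Its argument then does not depend on $w_2$, and
\[
y_2=(g+\nu J\sigma)\xi_2,\qquad\xi_2^+=(I-\pi+\rho J\sigma)\xi_2+bw_2 .
\]
This gives $G_2^\top=b(\mu I+\pi-\sigma J^\top\rho)^{-1}(g+\sigma J^\top\nu)$. That is the previous case with $A_2^\top$ in place of $A_2$ and with the same scalar functions $d_2$ and $N_2$.

In both cases, for every $v\in\R^2$,
\begin{equation}\label{eq:G2}
v^\top G_2v=s\,v^\top(I-\alpha)(\widetilde M+h)^{-1}v .
\end{equation}
The matrix $\nu$ is a nonzero multiple of a unitary matrix, and $C_2$ is skew-Hermitian. Hence every $\eps$-strongly monotone matrix $\widetilde M$ arises from an $\eps$-strongly monotone $A_2$. For such $\widetilde M$, the matrix $\widetilde M+h$ is invertible.

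\emph{Step 5: an unstable eigenvalue.} Write $\alpha=\diag(\alpha_0+\delta,\alpha_0-\delta)$ and $\kappa=\lambda_2/\phi_2$. The entries of $\alpha$ are $\kappa\mu/(1+\kappa\mu)$ and $\overline\kappa\mu/(1+\overline\kappa\mu)$, with $|\kappa\mu|\le1/2$. Thus $|\alpha_0|\le1$, $|\delta|\le1$, and $|\delta|\ge\frac49\omega|\Im\kappa|$. From \eqref{eq:lam}, \eqref{eq:Phi}, and \eqref{eq:phase},
\[
|\Im\kappa|\ge\frac{|\lambda_2|}{|\phi_2|}\Big(\frac{|\lambda_2|}2-3\sqrt\eps\Big)\ge\frac12\Big(\frac\Phi4-3\sqrt\eps\Big)\ge\frac\Phi{16}.
\]
Therefore $|\delta|\ge\Phi^2\sqrt\eps/36>367\eps$.

Let $v=(1,1)^\top/\sqrt2$ and $v'=(1,-1)^\top/\sqrt2$. Choose $t\in\C$ with $|t|=|\delta|/4$ and $Y\delta\overline t>0$, and put
\[
z=tv+v',\qquad\eta=v^\top(I-\alpha)z=(1-\alpha_0)t-\delta .
\]
Since $\|z\|^2\le2$, \eqref{eq:Ylow} gives
\[
\eps\|z\|^2+\Re\,z^*(hz+Y\eta v)\le56\eps+|Y|\big(2|t|^2-|\delta||t|\big)=56\eps-\tfrac18|Y||\delta|^2<0 .
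\]
So the vector $p=-hz-Y\eta v$ satisfies $\Re z^*p=\eps'\|z\|^2$ for some $\eps'>\eps$. As $\Re z^*(p-\eps'z)=0$, some skew-Hermitian matrix maps $z$ to $p-\eps'z$. Adding $\eps'I$ to it yields an $\eps$-strongly monotone $\widetilde M$ with
\[
(\widetilde M+h)z=-Y\eta v .
\]
Here $\eta\ne0$, because $z\ne0$. Applying $v^\top(I-\alpha)(\widetilde M+h)^{-1}$ and using \eqref{eq:G2} gives $1+G_1v^\top G_2v=0$.

Finally, take $K_{12}=v^\top$, $K_{21}=-v$, and $f=0$. The vectors
\[
w_1=1,\qquad y_1=G_1,\qquad w_2=-vG_1,\qquad y_2=G_2w_2
\]
satisfy both coupling equations $w_1=v^\top y_2$ and $w_2=-vy_1$. The corresponding state satisfies $T\xi=(1+\ii\omega)\xi$. It is nonzero, because $y_2\ne0$ depends linearly on $\xi_2$ alone. This is the required contradiction.
\end{proof}

Propositions~\ref{prop:up2} and \ref{prop:low} together give the following result.

\begin{teo}\label{teo:rate}
Consider Problem~\ref{pro:main} with one edge and $W=\{1,2\}$, and let $\eps\in\,]0,1]$. Let $\varrho_*(\eps)$ be the infimum of the $\eps$-rates of lean schemes, whose coefficients may depend on $\eps$. Then
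\[
\frac{\eps^{5/4}}{300}\le1-\varrho_*(\eps)\le115\,\eps^{5/4}.
\]
The left inequality is obtained with two evaluations of each $C_i$ and one of each $D_i$ per iteration.
\end{teo}

By Theorem~\ref{teo:main}, one more stored vector or one more linear evaluation gives the rate $1-\eps/128$. Additional evaluations of $C_1$ and $C_2$ do not change the exponent $5/4$.

\section{Applications}\label{sec:app}

Theorem~\ref{teo:main} gives exact formulas for the least memory and the least number of linear evaluations. Let $G[W]$ be the subgraph induced by $W$.

\begin{cor}\label{cor:cover}
In Problem~\ref{pro:main}, the following hold.
\begin{enumerate}
\item Among convergent stationary schemes that evaluate each $K_{ij}$ at most once per iteration, the least number of stored vectors is $N$ plus the size of a smallest vertex cover of $G[W]$.
\item Among achievable budgets with $m_i=1$ for all $i$, the least value of $\sum_{i}\sum_{j\sim i}k_{ij}$ is twice the number of edges of $G$ plus the number of edges of $G[W]$.
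\end{enumerate}
\end{cor}

\begin{proof}
(1) Every $m_i$ is positive by Remark~\ref{rem:main}(2). If all $k_{ij}=1$, each edge inside $F$ is a directed cycle of length two. So $\vec G$ is acyclic exactly when $W\setminus F$ covers the edges of $G[W]$. Each vertex of $W\setminus F$ has $m_i\ge2$, and $m_i=2$ suffices.

(2) Each edge of $G[W]$ needs $k_{ij}+k_{ji}\ge3$, and Algorithm~\ref{algo:1} with $F=W$ attains the count.
\end{proof}

We now return to the multivariate inclusions of \cite[Section~5.1]{Roldan}. We take Lipschitz operators that act block by block, and we include parallel sums as in \cite{Comb}. For finite index sets $I$ and $K$, the primal-dual system is
\begin{equation}\label{eq:multi}
\begin{cases}
0\in A_ix_i+C_ix_i+D_ix_i+\sum_{k\in K}L_{i,k}^*u_k,&i\in I,\\
0\in B_k^{-1}u_k+E_k^{-1}u_k-\sum_{i\in I}L_{i,k}x_i,&k\in K,
\end{cases}
\end{equation}
where each $E_k^{-1}$ is monotone and Lipschitz. The second line says that $u_k\in(B_k\,\square\,E_k)(\sum_iL_{i,k}x_i)$, where $B\,\square\,E=(B^{-1}+E^{-1})^{-1}$ is the parallel sum. Prescribe which of the operators $L_{i,k}$, $C_i$, and $E_k^{-1}$ may be nonzero. Then \eqref{eq:multi} is Problem~\ref{pro:main} on a bipartite graph, with no cocoercive terms in the dual blocks. Those terms are not used in the necessity proof, and the argument of Remark~\ref{rem:main}(2) also works with $B_k^{-1}x=dx-f_k$, whose resolvents have no pole at $d=0$.

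By K\H{o}nig's theorem, a smallest vertex cover of a bipartite graph has the size of a largest matching. Suppose that each $L_{i,k}$ and each $L_{i,k}^*$ is applied once per iteration, as in \cite{Roldan}. Corollary~\ref{cor:cover} then shows that the least number of stored vectors of a convergent stationary scheme is
\[
|I|+|K|+\mathfrak m .
\]
Here $\mathfrak m$ is the size of a largest matching formed by pairs $(i,k)$ for which $L_{i,k}$, $C_i$, and $E_k^{-1}$ may all be nonzero. Without parallel sums, $\mathfrak m=0$ and the memory of FPDHF is optimal. When all operators are present, $\mathfrak m=\min\{|I|,|K|\}$.

\section{Conclusion}

Among stationary schemes with one stored vector per block and one evaluation of each linear operator, FPDHF cannot be extended to Lipschitz operators on both ends of a linear coupling. Theorem~\ref{teo:main} lists every budget that does admit a convergent stationary scheme. For two strongly monotone blocks and one resolvent per block, keeping the cost of FPDHF multiplies the number of iterations by a factor of order $\eps^{-1/4}$ relative to Algorithm~\ref{algo:1}.

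Our lower bounds do not cover coefficients that vary with the iteration or are computed from scalar products. We have also not determined the optimal exponent when several resolvents per block are allowed.

\begin{thebibliography}{99}

\bibitem{ACGN} A. {\AA}kerman, E. Chenchene, P. Giselsson, and E. Naldi, \emph{Splitting the forward-backward algorithm: a full characterization}, arXiv:2504.10999.

\bibitem{ABT} F. J. Arag\'on-Artacho, R. I. Bo\c{t}, and D. Torregrosa-Bel\'en, \emph{A primal-dual splitting algorithm for composite monotone inclusions with minimal lifting}, arXiv:2202.09665.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BD} L. M. Brice\~no-Arias and D. Davis, \emph{Forward-backward-half forward algorithm for solving monotone inclusions}, SIAM J. Optim. 28 (2018), 2839--2871.

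\bibitem{Comb} P. L. Combettes, \emph{Systems of structured monotone inclusions: duality, algorithms, and applications}, SIAM J. Optim. 23 (2013), 2420--2447.

\bibitem{CP} P. L. Combettes and J.-C. Pesquet, \emph{Primal-dual splitting algorithm for solving inclusions with mixtures of composite, Lipschitzian, and parallel-sum type monotone operators}, Set-Valued Var. Anal. 20 (2012), 307--330.

\bibitem{Condat} L. Condat, \emph{A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms}, J. Optim. Theory Appl. 158 (2013), 460--479.

\bibitem{DPTT} M. N. Dao, H. M. Phan, M. K. Tam, and T. D. Truong, \emph{Primal-dual splitting for structured composite monotone inclusions with or without cocoercivity}, arXiv:2512.10366.

\bibitem{LP} P. Latafat and P. Patrinos, \emph{Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators}, Comput. Optim. Appl. 68 (2017), 57--93.

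\bibitem{MT20} Y. Malitsky and M. K. Tam, \emph{A forward-backward splitting method for monotone inclusions without cocoercivity}, SIAM J. Optim. 30 (2020), 1451--1472.

\bibitem{MT23} Y. Malitsky and M. K. Tam, \emph{Resolvent splitting for sums of monotone operators with minimal lifting}, arXiv:2108.02897.

\bibitem{MBG21} M. Morin, S. Banert, and P. Giselsson, \emph{Nonlinear forward-backward splitting with momentum correction}, arXiv:2112.00481.

\bibitem{MBG22} M. Morin, S. Banert, and P. Giselsson, \emph{Frugal splitting operators: representation, minimal lifting, and convergence}, arXiv:2206.11177.

\bibitem{Roldan} F. Rold\'an, \emph{Forward primal-dual half-forward algorithm for splitting four operators}, arXiv:2310.17265.

\bibitem{Ryu} E. K. Ryu, \emph{Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting}, Math. Program. 182 (2020), 233--273.

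\bibitem{RV} E. K. Ryu and B. C. V\~u, \emph{Finding the forward-Douglas--Rachford-forward method}, arXiv:1909.09747.

\bibitem{Tseng} P. Tseng, \emph{A modified forward-backward splitting method for maximal monotone mappings}, SIAM J. Control Optim. 38 (2000), 431--446.

\bibitem{Vu} B. C. V\~u, \emph{A splitting algorithm for dual monotone inclusions involving cocoercive operators}, Adv. Comput. Math. 38 (2013), 667--681.

\bibitem{XZ} F. Xue and H. Zhang, \emph{A frugal primal-dual splitting with minimal lifting over arbitrary rooted trees}, arXiv:2607.18932.

\end{thebibliography}

\end{document}
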